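# The Isotron with Fresh Batches Needs Θ(G⁴/ε³) Examples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kalai and Sastry showed that the Isotron, run on a fresh batch in every round, learns a Single Index Model with a nondecreasing $G$-Lipschitz link to squared error $\epsilon$ from $\tilde O(G^4/\epsilon^3)$ examples. They made no claim that this analysis is optimal. We show that $\Theta(G^4/\epsilon^3)$ is the exact worst-case sample complexity of their algorithm. The lower bound holds in four dimensions, for every fixed batch size and every nonincreasing step-size rule. It holds even if the iterates are afterwards averaged and the link is refitted with unlimited data.

Two examples are responsible. In one, the bias of isotonic regression holds the algorithm at a wrong direction for exponentially many rounds unless batches have size $\Omega(G^2/\epsilon^2)$. In the other, the algorithm circles for $\Omega(G^2/\epsilon)$ rounds however large the batches are made. The second example comes from a universality theorem: on a compact set of directions inside an open hemisphere, the Isotron update can approximate any continuous tangent vector field, up to scale.

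## 1 Introduction

Imagine fitting an increasing risk curve to $m$ patients who all have the same risk. Isotonic regression keeps chance rises in the data and flattens chance falls, so the fitted curve tilts upward by about $1/\sqrt m$. The Isotron [5] then moves its direction to compensate for this tilt. The effect has a consistent sign, so it does not average out over rounds. We show that it sets the batch size the algorithm needs.

In a Single Index Model (SIM), $\mathbb E[y|x]=u(w^*\cdot x)$ for an unknown direction $w^*$ and an unknown nondecreasing $G$-Lipschitz link $u$. The guarantee of [5] is for ISOTRON II, which uses about $G^2/\epsilon$ rounds, each on about $G^2/\epsilon^2$ fresh examples. There are three natural ways to try to improve it.

1. **Use fewer rounds**, perhaps by damping the steps. We show that $\Omega(G^2/\epsilon)$ rounds are needed with large batches, even without noise.
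2. **Use smaller batches**, and let the errors average out. We show that with batches below order $G^2/\epsilon^2$, exponentially many rounds do not suffice.
3. **Reuse one batch.** We observe that the resulting algorithm has no dimension-free guarantee.

When $u$ is known, the same update with batches of size one needs only $O(G^2/\epsilon^2)$ examples, by the standard stochastic gradient argument. Fitting the link by isotonic regression therefore costs a further factor of $G^2/\epsilon$. Our lower bounds concern this algorithm and its step-size variants, not all learners.

**Related work.** Kakade, Kalai, Kanade and Shamir [4] add a Lipschitz constraint to the isotonic fit so that one sample can be reused. They also report an experiment in which the original Isotron overfits. Hu, Tian and Yang [3] extend the analysis to omniprediction on arbitrary data. The lower bounds we know of apply to all learners and are quadratic in $1/\epsilon$; see Shamir [10] and Bateni et al. [1]. We know of no earlier lower bound matching the analysis of [5].

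Several ingredients are borrowed. The $1/\sqrt m$ correlation between noise and a monotone fit is bounded from above in [5, Lemma 6]. Linearity of conditional means under elliptical distributions is a standard tool for index models [7]. Updates orthogonal to $w$ increase $\|w\|$ and so slow a scale-invariant method, as is known from weight normalization [9]. Our universality theorem is analogous to the Sonnenschein–Mantel–Debreu theorem on excess demand [2], though we do not use that result.

### 1.1 Formal results

Let $\mathbb B_n$ be the unit ball of $\mathbb R^n$. A *$G$-SIM* is a distribution on $\mathbb B_n\times[0,1]$ with conditional mean $f(x)=u(w^*\cdot x)$, where $\|w^*\|\le1$ and $u$ is nondecreasing and $G$-Lipschitz. It is *idealized* if $y=f(x)$ always. The excess error of a predictor is
$$\operatorname{exc}(h)=\mathbb E\big[(h(x)-f(x))^2\big].$$

We run ISOTRON II for $T$ rounds with batch size $m$ and step sizes $\eta_t$, as described in Section 1.2. A *step rule* chooses $\eta_1\ge\eta_2\ge\dots>0$, where $\eta_t$ may depend on the first $t$ batches. The algorithm of [5] has $\eta_t=1$.

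Say that a run **fails** if $\operatorname{exc}(\phi(v\cdot x))>\epsilon$ for every nonnegative combination $v$ of its iterates and every nondecreasing $\phi$. A failed run cannot be rescued by early stopping, averaging, or refitting the link.

In Theorems 1–3, $c>0$ is a sufficiently small absolute constant, which may differ between theorems. We assume $G\ge1$ and $0<\epsilon\le c$.

**Theorem 1 (Rounds).** *There is an idealized $G$-SIM in $\mathbb R^4$ with the following property. If $T\le cG^2/\epsilon$ and $T\le cm$, then with probability at least $2/3$, ISOTRON II fails simultaneously for all step sizes with $0<\eta_t\le\eta_1$.*

*There is also a finite idealized data set in $\mathbb R^4$ on which ISOTRON, with any such steps, has empirical error above $\epsilon$ in each of its first $cG^2/\epsilon$ rounds.*

**Theorem 2 (Batch size).** *There is a $G$-SIM whose inputs are ten points of $\mathbb R^3$ with the following property. If $m\le cG^2/\epsilon^2$ and $T\le\exp(cG/\sqrt\epsilon)$, then ISOTRON II with any step rule fails with probability at least $2/3$.*

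Together these determine the sample complexity.

**Theorem 3 (Main theorem).** *If $mT\le cG^4/\epsilon^3$, there is a $G$-SIM in $\mathbb R^4$ on which ISOTRON II with any step rule fails with probability at least $2/3$.*

*Conversely, there are $m,T$ with $mT=O(G^4/\epsilon^3)$ such that, with unit steps and on any $G$-SIM in any dimension, some hypothesis $h^t$ has $\operatorname{exc}(h^t)\le\epsilon$ with probability at least $2/3$.*

#### 1.1.1 Universality theorem

For a distribution on $\mathbb R^n\times\mathbb R$, the *population update* is
$$g(w)=\mathbb E\big[(y-u_w(w\cdot x))\,x\big],$$
where $u_w$ is the least-squares nondecreasing fit of $y$ to $w\cdot x$. It depends only on the direction of $w$. When $\mathbb E[y|w\cdot x]$ is nondecreasing, it satisfies $g(w)\cdot w=0$. Inside a hemisphere, and up to approximation, there are no further restrictions.

**Theorem 4.** *Let $\Omega\subset\mathbb R^d$ be compact, $F:\Omega\to\mathbb R^d$ continuous, and $\xi>0$. There is a boundedly supported distribution on $\mathbb R^{d+1}\times\mathbb R$ such that, for all $a\in\Omega$ and $w=(1,a)$, the conditional mean $\mathbb E[y|w\cdot x]$ is increasing and*
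$$\big\|g(w)-\big(-a\cdot F(a),\,F(a)\big)\big\|\le\xi .$$

### 1.2 Algorithms

Write $\hat{\mathbb E}$ for the average over a batch. Given $w$, let $\hat u$ be the isotonic regression (PAV fit) of the labels on the scores $z=w\cdot x$. As in [5], it is interpolated linearly between scores and is constant beyond them. Points with equal scores receive equal fits. The empirical update is
$$\hat g(w)=\hat{\mathbb E}\big[(y-\hat u(z))x\big].$$

> **ISOTRON II with step sizes**
>
> Set $w^1=0$. For $t=1,\dots,T$:
> 1. Draw $m$ fresh examples and compute $\hat u$ and $\hat g$ at $w^t$.
> 2. Set $h^t(x)=\hat u(w^t\cdot x)$ and $w^{t+1}=w^t+\eta_t\,\hat g(w^t)$.

ISOTRON is the same algorithm with one batch used in every round. In both, $\hat g(0)$ is the empirical covariance of $x$ and $y$.

We use two standard properties of PAV. It is a projection onto a convex set, so for every nondecreasing $\phi$,
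$$\hat{\mathbb E}\big[(y-\hat u(z))(\phi(z)-\hat u(z))\big]\le0. \tag{1}$$
It is calibrated [5, Observation 2], so for every function $\psi$,
$$\hat{\mathbb E}\big[(y-\hat u(z))\,\psi(\hat u(z))\big]=0. \tag{2}$$

**Observation 1.** *Multiplying all inputs, all labels, or all step sizes by a positive constant multiplies every iterate by that constant.*

This holds because the fitted values depend on the scores only through their order. We therefore take $\eta_1=1$, build our examples at a convenient scale, and normalize them at the end.

## 2 Analysis

We first prove Theorem 4. Index coordinates from $0$. For $\tau,k\in\mathbb R^{d+1}$, let
$$\Phi_{\tau,k}(w)=k-\frac{w\cdot k}{w\cdot\tau}\,\tau .$$
This vector is orthogonal to $w$. Call $\tau$ *admissible* if $(1,a)\cdot\tau>0$ for all $a\in\Omega$.

**Lemma 1.** *Every continuous field $a\mapsto(-a\cdot F(a),F(a))$ on $\Omega$ is a uniform limit of finite sums $\sum_j\Phi_{\tau_j,k_j}(1,a)$ with admissible $\tau_j$.*

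**Proof:** Orthogonality to $(1,a)$ determines coordinate $0$, so consider only the other $d$ coordinates. Let $\mathcal V\subseteq C(\Omega,\mathbb R^d)$ be the closure of the set of sums. It is a linear space because $\Phi$ is linear in $k$.

Taking $\tau=(1,0)$ shows that $\mathcal V$ contains the constants. Now take $\tau=(1,tv)$, with $v$ arbitrary and $|t|$ small, and subtract a constant. For every affine function $\ell$, we find that $\mathcal V$ contains
$$\frac{t\,\ell(a)\,v}{1+t\,a\cdot v}=\sum_{i\ge0}(-1)^i\,t^{i+1}\,\ell(a)(a\cdot v)^i\,v .$$
Each coefficient is a uniform limit of finite differences in $t$, so it lies in $\mathcal V$.

The field $(a\cdot v)^iv$ is a multiple of $\nabla(a\cdot v)^{i+1}$, and powers of linear forms span the polynomials. Hence $\ell\,\nabla Q\in\mathcal V$ for every polynomial $Q$. It follows that
$$Qe_i=\nabla(a_iQ)-a_i\nabla Q\in\mathcal V .$$
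Polynomial fields are dense by the Weierstrass theorem. ■

It remains to realize each $\Phi_{\tau,k}$ by data. A thin ellipse with linear labels does this.

**Proof:** [Theorem 4] Choose a sum of $K\ge2$ terms from Lemma 1 with error at most $\xi/2$. Let $s>0$ be small and $H$ large. Let $A_j$ be the matrix with columns $\tau_j$ and $sk_j$, and put $b=(2K/s)(1,1)$. Draw $j$ uniformly from $\{1,\dots,K\}$ and, independently, $\omega$ uniformly from the unit circle. Set
$$x=jHe_0+A_j\omega,\qquad y=jH+b\cdot\omega. \tag{3}$$

For $w=(1,a)$, the score on ellipse $j$ is $jH+\pi_j\cdot\omega$, where
$$\pi_j=A_j^\top w=(w\cdot\tau_j)(1,\mu_j),\qquad \mu_j=s\,\frac{w\cdot k_j}{w\cdot\tau_j}.$$
Take $s$ small enough that $|\mu_j|\le1/2$ on $\Omega$. Decompose $b=\theta_j\pi_j+b_j^\perp$ with $b_j^\perp\perp\pi_j$. Then $\theta_j>0$ and
$$b_j^\perp=\frac{2K}{s}\cdot\frac{1-\mu_j}{1+\mu_j^2}\,(-\mu_j,1)\ne0 .$$

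Reflection of $\omega$ across the line spanned by $\pi_j$ preserves the score and negates $b_j^\perp\cdot\omega$. So on ellipse $j$, the conditional mean of $y$ given the score is $jH+\theta_j\pi_j\cdot\omega$. This is an increasing linear function of the score.

For large $H$, the ellipses have disjoint score ranges and disjoint label ranges, in the same order. Thus $\mathbb E[y|w\cdot x]$ is increasing and equals the isotonic fit. The residual is $b_j^\perp\cdot\omega$. Since $\mathbb E\,\omega=0$ and $\mathbb E\,\omega\omega^\top=I/2$,
$$g(w)=\frac1{2K}\sum_jA_jb_j^\perp=\sum_j\frac{1-\mu_j}{1+\mu_j^2}\,\Phi_{\tau_j,k_j}(w). \tag{4}$$
This does not depend on $H$, and it converges uniformly to the chosen sum as $s\to0$. ■

### 2.1 Idealized SIM analysis

The familiar way to slow a Perceptron is to make it zigzag, but damping the steps damps the zigzag. We instead make the Isotron follow a cycle.

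Take $d=2$ and $\Omega=\{\|a\|\le3\}$. Let $o=(1,0)$, let $\mathsf R$ be rotation by a right angle, and define
$$V(a)=\mathsf R(a-o)+(1-\|a-o\|^2)(a-o),\qquad F(a)=(I+aa^\top)^{-1}V(a).$$
The field $V$ has an attracting cycle through $a=0$. On the annulus
$$\mathcal A=\{a:\ 1/2\le\|a-o\|^2\le3/2\}\subset\Omega$$
we have $0.7\le\|V\|\le1.4$, and hence $0.07\le\|F\|\le1.4$.

Apply construction (3) to $F$ with $\xi=1/200$. Then **append the coordinate $x_3=\gamma y$**, where $\gamma>0$ is small. The label is now a linear function of the input.

For $w\in\mathbb R^4$, write $a=(w_1,w_2)/w_0$, and define the convex cone
$$\mathcal C=\{w:\ w_0>0,\ \|a\|\le3,\ |w_3|\le w_0\}.$$
For $w\in\mathcal C$ with $w_0=1$, put $\beta=\gamma w_3$, so that $|\beta|\le\gamma$. The score on ellipse $j$ is now
$$jH(1+\beta)+(\pi_j+\beta b)\cdot\omega .$$
The preceding argument applies with $\pi_j+\beta b$ in place of $\pi_j$. By continuity and compactness, for all sufficiently small $\gamma$ and large $H$, the following hold uniformly on $\mathcal C$:

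- We have $y=u(z)+\rho$, where $z=w\cdot x$, the function $u=u_w$ is strictly increasing, and $\mathbb E[\rho|z]=0$.
- We have $\mathbb E\rho^2\ge c_0$ for an absolute constant $c_0>0$.
- Coordinates $0,1,2$ of $g(w)$ are within $2\xi$ of $(-a\cdot F,F)$.

In (3), $\operatorname{Cov}(x_0,y)=H^2\operatorname{Var}(j)+O(1)$, while $\operatorname{Cov}((x_1,x_2),y)$ does not depend on $H$. Fix $H$ so large that all labels are positive and the vector $\operatorname{Cov}(x,y)$ has $w_0\ge101$ and $\|a\|\le1/20$. The ellipses and $H$ are now fixed. Below, $C$ denotes absolute constants, which in particular do not depend on $\gamma$.

To handle sampling, parametrize the $K$ ellipses consecutively, by angle, with one uniform variable $U\in[0,1)$. The *discrepancy* $\Delta$ of a batch is the largest difference between the empirical and true distribution functions of $U$. We use two facts:

- Koksma's inequality [6] gives $|\hat{\mathbb E}\psi-\mathbb E\psi|\le\Delta\operatorname{TV}(\psi)$ for every function $\psi(U)$ of bounded variation.
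- The Dvoretzky–Kiefer–Wolfowitz inequality [8] gives $\Pr[\Delta>t]\le2e^{-2mt^2}$ for a random batch. Hence $\mathbb E\Delta^2\le1/m$.

**Lemma 2.** *For every batch and every $w\in\mathcal C$,*
$$\|\hat g(w)-g(w)\|\le C\sqrt\Delta,\qquad \hat g(w)\cdot w\ge-C\Delta\|w\|,\qquad \hat{\mathbb E}(y-\hat u)^2\ge c_0-C\Delta .$$

**Proof:** Normalize $w_0=1$. Extend $u$ to an increasing bijection of $\mathbb R$, linearly between ellipses and with slope one beyond them.

The score $z$ is piecewise monotone in $U$ with at most $3K$ pieces. So if $\phi$ is nondecreasing and bounded by a constant on the scores, then $\rho\,\phi(z)$ has total variation at most $C$. It also has mean zero. Therefore
$$|\hat{\mathbb E}[\rho\,\phi(z)]|\le C\Delta. \tag{5}$$
This holds for all such $\phi$ at once, including $u$, $\hat u$, the identity, and $u^{-1}\circ\hat u$.

By (1) and (5),
$$\hat{\mathbb E}(u-\hat u)^2\le\hat{\mathbb E}[\rho(\hat u-u)]\le C\Delta .$$
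Now $\hat g=\hat{\mathbb E}[\rho x]+\hat{\mathbb E}[(u-\hat u)x]$. The first term is within $C\Delta$ of $g$ by Koksma's inequality, and the second has norm at most $C\sqrt\Delta$. This proves the first claim.

For the second claim, (2) gives
$$\hat g\cdot w=\hat{\mathbb E}\big[\rho\,(z-u^{-1}(\hat u))\big]+\hat{\mathbb E}\big[(u(z)-\hat u)(z-u^{-1}(\hat u))\big].$$
The first term is at least $-C\Delta$ by (5). The second is nonnegative because $u$ is increasing.

Finally, $\hat{\mathbb E}(y-\hat u)^2\ge\hat{\mathbb E}\rho^2+2\hat{\mathbb E}[\rho(u-\hat u)]\ge c_0-C\Delta$. ■

**Lemma 3.** *There is an absolute $c_1>0$ with the following property. If $\sum_{t\le T}\Delta_t^2\le c_1$ and $\gamma^2T\le c_1$, then $w^2,\dots,w^{T+1}\in\mathcal C$ for all steps $0<\eta_t\le\eta_1=1$.*

**Proof:** We show by induction on $t\ge2$ that $w^t\in\mathcal C$, that $a_t\in\mathcal A$, and that $\|w^t\|\ge70$. The vector $w^2$ is within $C\Delta_1$ of $\operatorname{Cov}(x,y)$. For small $c_1$ it has $w_0\ge100$, $\|a\|\le1/10$ and $|w_3|\le w_0$, which gives the base case.

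Assume the claim through round $t$. By Lemma 2, in rounds $2,\dots,t$ the first three coordinates of $\hat g$ are within $3\xi$ of $(-a\cdot F,F)$. In particular, $\|\hat g\|\ge1/20$ and $|\hat g_0|\le5$.

*The direction stays in the annulus.* We have $w_0^t\ge\|w^t\|/4\ge15$. Thus $w_0^{t+1}\ge10$, and $h=\eta_t/w_0^{t+1}$ is at most $1/10$. Moreover,
$$a_{t+1}-a_t=h\big((\hat g_1,\hat g_2)-a_t\hat g_0\big)=h\,(V(a_t)+e),\qquad\|e\|\le1/20 .$$
Write $R=\|a_t-o\|^2$, and let $R'$ be its next value. Then
$$R'-R=2h\big((1-R)R+e\cdot(a_t-o)\big)+h^2\|V+e\|^2 .$$
This has absolute value at most $1/4$. It is nonnegative for $R\in[1/2,3/4]$ and nonpositive for $R\in[5/4,3/2]$. Hence $a_{t+1}\in\mathcal A$.

*The norm grows.* For $2\le i\le t$, Lemma 2 and the AM–GM inequality give
$$\|w^{i+1}\|^2\ge\|w^i\|^2-2C\eta_i\Delta_i\|w^i\|+\frac{\eta_i^2}{400}\ge(1-800C^2\Delta_i^2)\|w^i\|^2+\frac{\eta_i^2}{800}.$$
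For small $c_1$, the product of the factors $1-800C^2\Delta_i^2$ is at least $1/2$. Therefore
$$\|w^{t+1}\|^2\ge\frac12\Big(100^2+\sum_{i=2}^t\frac{\eta_i^2}{800}\Big)\ge\max\Big\{70^2,\ \frac1{1600}\sum_{i=1}^t\eta_i^2\Big\}.$$

*The informative coordinate stays small.* Every update has $|\hat g_3|\le C\gamma$. By Cauchy–Schwarz,
$$|w_3^{t+1}|\le C\gamma\sum_{i\le t}\eta_i\le40C\gamma\sqrt T\,\|w^{t+1}\|\le\|w^{t+1}\|/4 .$$
At time $t+1$ this gives $16w_3^2\le\|w\|^2\le10w_0^2+w_3^2$, and so $|w_3|\le w_0$. ■

**Proof:** [Theorem 1] Divide the inputs by an absolute constant $X$ so that they lie in $\mathbb B_4$. Multiply the labels by $Y=2\sqrt{\epsilon/c_0}$, so that for small $\epsilon$ they lie in $[0,1]$. Choose
$$\gamma=XY/G=\Theta(\sqrt\epsilon/G).$$
The normalized data satisfy $y=Gx_3$. They form an idealized $G$-SIM, with the link clipped to $[0,1]$.

For $v\in\mathcal C\cup\{0\}$, every function of $v\cdot x$ has excess error at least $Y^2c_0=4\epsilon$. This set is closed under nonnegative combinations.

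If $T\le cG^2/\epsilon$, then $\gamma^2T\le c_1$. If also $T\le cm$, then $\mathbb E\sum_t\Delta_t^2\le c$, and Markov's inequality gives $\sum_t\Delta_t^2\le c_1$ with probability at least $2/3$. Lemma 3 now shows that the run fails.

For ISOTRON, use $m$ equally spaced values of $U$, so that $\Delta\le1/m$ in every round. For large $m$, Lemma 3 applies. The last part of Lemma 2 then gives empirical error at least $2\epsilon$ from round two onward, and the constant fit of round one is no better. ■

### 2.2 Noisy SIM analysis

We turn to Theorem 2. If $m=1$, all iterates are zero, and we will see that the zero vector fails. So assume $m\ge2$, and put $\sigma=1/\sqrt m$.

The example has parameters $\lambda,\delta,\kappa\in(0,1)$. The input is uniform on ten points, arranged in five pairs
$$x_j^\pm=(1000j,0,0)\pm d_j/2 .$$

| $j$ | $d_j$ | label at $x_j^-$ | label at $x_j^+$ |
|---|---|---|---|
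| 1 | $(0,1,0)$ | $2+{}$fair bit | $2+{}$fair bit |
| 2 | $(0,0,1)$ | $4+{}$fair bit | $4+{}$fair bit |
| 3 | $\kappa\delta(-1,1,0)$ | $6$ | $6+\lambda$ |
| 4 | $(\delta,0,1)$ | $8$ | $8+\lambda$ |
| 5 | $(\delta,0,-1)$ | $10$ | $10+\lambda$ |

The conditional mean is nondecreasing in $(1,2,0)\cdot x$. Its slopes are at most $\lambda/(\kappa\delta)$ within pairs and at most $2/998$ between them.

Write $w=(p,q,r)$. If $q\le p$, then pair 3 is tied or reversed, so every nondecreasing link has
$$\operatorname{exc}\ge\lambda^2/20. \tag{6}$$

Pair 3 tries to correct this by raising $q$ and lowering $p$. The other pairs prevent it. The noise in pair 1 pulls $q$ back to zero. Pairs 4 and 5 make $r$ zigzag, and each zigzag raises $p$. The noise in pair 2 restarts the zigzag when $p$ becomes small.

For a batch and a pair $j$, let $n_\pm$ be the numbers of examples at $x_j^\pm$, and let $\bar y_\pm$ be their mean labels. Define
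$$Z_j=\frac Nm(\bar y_+-\bar y_-),\qquad N=\frac{n_+n_-}{n_++n_-},$$
with $Z_j=0$ if either count is zero.

**Lemma 4.** *If $\max(|q|,|r|)<p$, then*
$$\hat g(w)=\sum_{j=1}^5Z_jd_j\,\mathbf I[Z_j(w\cdot d_j)\le0].$$
*Moreover, there is an absolute $\alpha\in(0,1)$ such that, for all $m\ge2$:*

- *For $j=1,2$, the variable $Z_j$ is symmetric, $|Z_j|\le1/4$, $\Pr[|Z_j|>z]\le2e^{-8z^2/\sigma^2}$, and $\Pr[Z_j\ge\alpha\sigma]\ge\alpha$.*
- *For $j=3,4,5$, we have $0\le Z_j\le\lambda/4$ and $\Pr[Z_j\ge\alpha\lambda]\ge\alpha$.*

**Proof:** The scores of pair $j$ lie within $p$ of $1000jp$, and its labels lie in $[2j,2j+1]$. So PAV treats the pairs separately.

If $Z_j(w\cdot d_j)>0$, each point receives its own mean label and the pair contributes nothing. Otherwise the two points receive a common fit. Their residuals then sum to $mZ_j$ and $-mZ_j$, and the pair contributes $Z_jd_j$.

Always $N\le m/4$. The event $n_+,n_-\ge m/20$ has positive probability for each $m\ge2$, and its probability tends to one as $m\to\infty$. So its probability is bounded below by an absolute constant. On this event $N\ge m/40$. For $j\ge3$ we have $Z_j=\lambda N/m$, and the claims follow.

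For $j\le2$, conditionally on the inputs, $Z_j$ is a weighted sum of independent signs with variance $N/(4m^2)$. Hoeffding's inequality gives the upper tail. The fourth moment is at most three times the squared variance. So by Paley–Zygmund, $Z_j^2$ is at least half the variance with conditional probability at least $1/12$. Symmetry finishes the proof. ■

Set $\kappa=\alpha^3$ and assume
$$\lambda\le\alpha,\qquad\lambda\delta\le\alpha^2\sigma/16. \tag{7}$$
The second condition is where the batch size enters. Define
$$P=\min\{20,\ \alpha\sigma/(4\delta)\}.$$
By (7), $P\ge4\lambda/\alpha$.

Starting from $(p_2,q_2,r_2)=w^2$, define a process for $t\ge2$ by
$$
\begin{aligned}
p_{t+1}&=p_t+\eta_t\delta\big(-\kappa Z_3^t+Z_4^t\,\mathbf I[r_t\le-\delta p_t]+Z_5^t\,\mathbf I[r_t\ge\delta p_t]\big),\\
q_{t+1}&=q_t+\eta_t\big(Z_1^t\,\mathbf I[Z_1^tq_t\le0]+\kappa\delta Z_3^t\big),\\
r_{t+1}&=r_t+\eta_t\big(Z_2^t\,\mathbf I[Z_2^tr_t\le0]+Z_4^t\,\mathbf I[r_t\le-\delta p_t]-Z_5^t\,\mathbf I[r_t\ge\delta p_t]\big).
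\end{aligned}\tag{8}
$$
By Lemma 4, it agrees with the algorithm for as long as $\max(|q_t|,|r_t|)<p_t$. It therefore suffices to prove this inequality for the process (8). We need one probabilistic tool.

**Lemma 5.** *Let $I_1,I_2,\dots\in\{0,1\}$, where each equals one with conditional probability at least $\theta$ given its predecessors. With probability at least $1-e^{-1/\delta}$, for all $k$ and all weights $b_1\ge b_2\ge\dots\ge0$,*
$$\sum_{i\le k}b_i(I_i-\theta/2)\ge-b_1/\delta .$$

**Proof:** The conditional mean of $e^{\theta/2-I_i}$ is at most $e^{\theta/2}(1-\theta(1-1/e))\le1$. By the maximal inequality for nonnegative supermartingales, with the stated probability all unweighted partial sums are at least $-1/\delta$. Summation by parts gives the weighted statement. ■

We next define an indicator $J_k$ that rounds $k$ and $k+1$ are favorable to $p$. If $r_k\ge0$, set
$$J_k=\begin{cases}\mathbf I[Z_5^k\ge\alpha\lambda]&\text{if }|r_k|\ge\delta p_k,\\ \mathbf I[Z_2^k\le-\alpha\sigma\text{ and }Z_4^{k+1}\ge\alpha\lambda]&\text{otherwise.}\end{cases}$$
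If $r_k<0$, exchange the indices $4$ and $5$ and replace $Z_2^k$ by $-Z_2^k$. Given the batches before round $k$, we have $J_k=1$ with probability at least $\alpha^2$.

Let $\mathcal E$ be the event that all of the following hold.

- **(a)** $p_2\ge40$.
- **(b)** $|Z_1^t|,|Z_2^t|\le P/4$ for all $t\le T$.
- **(c)** For each $2\le s\le T$, the conclusion of Lemma 5 holds through round $T$ for five sequences: the sequence $J_s,J_{s+2},\dots$ with $\theta=\alpha^2$, and the four sequences $(\mathbf I[\pm Z_j^k\ge\alpha\sigma])_{k\ge s}$, $j=1,2$, with $\theta=\alpha$.

**Lemma 6.** *If $\delta$ is below an absolute constant and $T\le e^{1/(2\delta)}$, then $\Pr[\mathcal E]\ge2/3$.*

**Proof:** Consider the index pairs $i\ne k$ in the first batch. The expected fraction for which both examples have the same $j$ is $1/5$. By Markov's inequality, with probability at least $3/4$ this fraction is at most $4/5$. In that case at least $m^2/10$ ordered index pairs have different values of $j$.

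Writing $x^{(p)}$ for the first coordinate of $x$,
$$p_2=\frac1{2m^2}\sum_{i,k}(y_i-y_k)\big(x_i^{(p)}-x_k^{(p)}\big).$$
Terms with different $j$ are at least $999$, and the others are at least $-1$. Hence $p_2\ge(99.9-1)/2\ge40$.

Condition (b) is automatic if $P=20$. Otherwise, by Lemma 4, it fails with probability at most $4T\exp(-\alpha^2/(32\delta^2))$. Condition (c) fails with probability at most $5Te^{-1/\delta}$. Both bounds tend to zero with $\delta$. ■

**Lemma 7.** *On $\mathcal E$, we have $p_t\ge\eta_tP$ for $2\le t\le T+1$, where we set $\eta_{T+1}=\eta_T$.*

**Proof:** Suppose that $p_k<2\eta_kP$ and $J_k=1$. We claim that pairs 4 and 5 add at least $\eta_{k+1}\alpha\lambda\delta$ to $p$ during rounds $k$ and $k+1$.

This is immediate if $|r_k|\ge\delta p_k$. Otherwise, by symmetry, assume $0\le r_k<\delta p_k$. Then $p_{k+1}\le p_k$, and the definition of $P$ gives $2\delta p_k\le\eta_k\alpha\sigma$. So
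$$r_{k+1}\le r_k-\eta_k\alpha\sigma\le-\delta p_k\le-\delta p_{k+1}.$$
Pair 4 therefore contributes in round $k+1$, which proves the claim.

Now let $s$ be the last index in $[2,t]$ with $p_s\ge2\eta_sP$. It exists by (a), and we may assume $s<t$. Group the rounds $s+1,\dots,t-1$ into consecutive blocks $(k,k+1)$, with at most one round left over.

Pair 3 removes at most $\eta_k\kappa\lambda\delta/4$ from $p$ in round $k$. Since $\kappa=\alpha^3$, a block changes $p$ by at least
$$\alpha\lambda\delta\big(\eta_{k+1}J_k-\eta_k\alpha^2/2\big)\ge\alpha\lambda\delta\big(\eta_k(J_k-\alpha^2/2)-(\eta_k-\eta_{k+1})\big).$$
By (c) and the monotonicity of the steps, the sum over blocks is at least
$$-\alpha\lambda\delta\,\eta_s(1/\delta+1)\ge-2\lambda\eta_s .$$
Round $s$ and the leftover round together lose at most $\lambda\eta_s$. Thus $p_t\ge\eta_s(2P-3\lambda)\ge\eta_tP$. ■

**Lemma 8.** *On $\mathcal E$, we have $\max(|q_t|,|r_t|)<p_t$ for $2\le t\le T+1$.*

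**Proof:** Let $v$ be any one of the sequences $q,-q,r,-r$. We show that $v_t<p_t$. Since $p_t>0$, we may assume $v_t>0$. Let $s\ge2$ be the smallest index such that $v$ is positive throughout $[s,t]$. We first check that
$$p_s-v_s\ge\eta_sP/2. \tag{9}$$

If $s=2$, this follows from $p_2\ge40$ and $|q_2|,|r_2|\le9/2$. If $s>2$, then $v_{s-1}\le0$. By (8), (b) and Lemma 7,
$$v_s\le\eta_{s-1}(P+\lambda)/4,\qquad p_s\ge\eta_{s-1}(P-\lambda/4).$$
These imply (9).

Now consider a round $k\in[s,t-1]$, so that $v_k>0$ and $p_k>0$. Let $I_k$ indicate that the relevant noise variable, $Z_1^k$ or $Z_2^k$, has magnitude at least $\alpha\sigma$ and the sign that lowers $v$. By (8):

- The noise term never raises $v$, and it lowers $v$ by at least $\eta_k\alpha\sigma I_k$.
- Pairs 4 and 5 cannot raise $v$ or lower $p$.
- Pair 3 reduces $p-v$ by at most $\eta_k\lambda\delta/2$.

Using (7), the gap $p-v$ therefore changes by at least
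$$\eta_k\big(\alpha\sigma I_k-\lambda\delta/2\big)\ge\frac{\lambda\delta}{\alpha}\,\eta_k(I_k-\alpha/2).$$
By (c), these changes sum to at least $-\eta_s\lambda/\alpha\ge-\eta_sP/4$. Together with (9), this gives $p_t-v_t>0$. ■

**Proof:** [Theorem 2] Set
$$\lambda=250\sqrt\epsilon,\qquad\delta=\frac{250\lambda}{\kappa G}.$$
Divide the inputs by $5002$ and the labels by $50$, and take $w^*=(1,2,0)/\sqrt5$. This multiplies the slopes of the link by $5002\sqrt5/50<250$. The normalized slopes are at most $G$, so the distribution is a $G$-SIM.

By (6), every $w$ with $q\le p$ has normalized excess error at least $\lambda^2/(20\cdot50^2)>\epsilon$ under every nondecreasing link. The set $\{q\le p\}$ contains zero and is closed under nonnegative combinations.

We have $\lambda\delta=\Theta(\epsilon/G)$ and $\delta=\Theta(\sqrt\epsilon/G)$. So for small $c$, the hypotheses of the theorem imply (7) and the hypotheses of Lemma 6. On $\mathcal E$, Lemma 8 shows that the algorithm follows (8) and that all its iterates have $q\le p$. ■

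**Proof:** [Theorem 3] Let $c'$ be a constant valid in both Theorems 1 and 2, and suppose $mT\le cG^4/\epsilon^3$.

If $m\le c'G^2/\epsilon^2$, then for small $c$,
$$T\le(G/\sqrt\epsilon)^6\le\exp(c'G/\sqrt\epsilon),$$
and Theorem 2 applies.

Otherwise $T\le(c/c')G^2/\epsilon$ and $T/m\le c/c'^2$. Theorem 1 applies once $c\le c'^3$.

The converse is proved in Appendix A. ■

## 3 Reusing the sample

Kalai and Sastry expected ISOTRON to do better in practice than ISOTRON II. In the worst case it has no dimension-free guarantee. The following simple example makes rigorous the kind of overfitting observed in [4].

**Observation 2.** *For every sufficiently large $m$, there is a $1$-SIM in dimension $100m^2+1$ on which, with probability at least $2/3$, ISOTRON run on $m$ examples has $\operatorname{exc}(h^t)\ge1/100$ for all $t$.*

**Proof:** Let $x=(be_0+e_k)/\sqrt2$, where $b$ is a fair bit and $k$ is independent and uniform on $\{1,\dots,100m^2\}$. Let $y=0$ if $b=0$, and let $y$ be a fair bit if $b=1$. Then $f(x)=b/2$.

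For large $m$, with probability at least $2/3$, the sampled indices $k$ are distinct, $\bar y\le1/3$, and both labels occur with $b=1$. In that case
$$2w^2\cdot x_i=Bb_i+(y_i-\bar y)/m,\qquad B=\bar y(1-\bar b)\ge0 .$$
All positive examples score above all negative ones. PAV fits the sample exactly, and the direction never changes again.

A test point with $b=1$ and an unseen index has $2w^2\cdot x=B$. The neighboring training values are $B-\bar y/m$, with label $0$, and $B+(1-\bar y)/m$, with label $1$. Linear interpolation predicts $\bar y$, as does $h^1$. The excess error is therefore at least $\frac12\cdot0.99\cdot\frac1{36}>\frac1{100}$. ■

Unlike Theorems 1–3, this observation concerns the link that the algorithm itself outputs. Refitting the link on held-out data would repair this example.

## 4 Conclusions and future work

With a fixed batch size and nonincreasing steps, the Isotron on fresh batches needs $\Theta(G^4/\epsilon^3)$ examples in the worst case. Both factors in the analysis of [5] correspond to real behavior. The batch size is forced by the bias of isotonic regression on flat parts of the link, and the number of rounds is forced by rotation in the update.

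Our proofs do not cover momentum, steps that grow, or batch sizes that vary during a run. It remains open whether any of these lowers the exponent. We also do not know whether four is the least dimension in which Theorem 3 holds.

## A Proof of the upper bound in Theorem 3

This is the argument of [5] with its logarithm removed. Let $\hat\varepsilon^t=\hat{\mathbb E}(h^t-f)^2$ on batch $t$. Equation (12) of [5], derived from Lemmas 5 and 8 there, states that for unit steps
$$\mathbb E\sum_{t=1}^T\hat\varepsilon^t\le4G^2 .$$
Its derivation requires only $G\ge1$ and $m\ge(6T/G)^2$.

Condition on $w^t$, which is independent of batch $t$, and put $z=w^t\cdot x$. Fix a function $\psi$ with $|\psi|\le1$. Symmetrize, sort the batch by $z$, and apply Doob's $L^2$ maximal inequality to the signed partial sums. This gives
$$\mathbb E\sup_L\big|(\mathbb E-\hat{\mathbb E})\big[\psi(x)\mathbf I[z\in L]\big]\big|\le\frac4{\sqrt m},$$
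where $L$ ranges over upper half-lines.

For nondecreasing $\phi:\mathbb R\to[0,1]$, both $\phi$ and $\phi^2$ are mixtures of indicators of such half-lines. Expand $(\phi-f)^2=\phi^2-2f\phi+f^2$, and apply the last bound with $\psi=1$ and $\psi=f$. The deviation of the $f^2$ term has mean zero. Hence
$$\mathbb E\big[\operatorname{exc}(h^t)-\hat\varepsilon^t\big]\le12/\sqrt m .$$

Take $T=\lceil18G^2/\epsilon\rceil$ and $m=\lceil(6T/G)^2\rceil$, so that $mT=O(G^4/\epsilon^3)$. Then
$$\mathbb E\Big[\frac1T\sum_{t=1}^T\operatorname{exc}(h^t)\Big]\le\frac{4G^2}T+\frac{2G}T\le\frac\epsilon3 .$$
By Markov's inequality, with probability at least $2/3$ some $h^t$ has excess error at most $\epsilon$. ■
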